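# A Short Proof of the Error Formula for the Proportional-Union Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proportional-union estimator of Chen, Cao and Bu estimates the cardinality of a set expression $\mathcal S$ over several streams from continuous Flajolet-Martin sketches with $m$ buckets. Let $N$ be the cardinality of the union of the streams, and let $p=|\mathcal S|/N>0$. Their main theorem states that the relative mean square error is about $1/(mp)$ when $m$ is large and $\epsilon=e^{-N/m}$ is negligible. We give a short, self-contained proof in the same model of fully random hashing and real-valued sketches. The proof integrates out the hash value of one element. It needs no exponential approximation, correlation estimate or limit theorem. It also makes the theorem quantitative: for $7\le m\le N$, the relative standard error is $((m-1)p)^{-1/2}$, up to a relative deviation of at most $m/N+4/\sqrt{m-2}+4\sqrt{(\epsilon+m\epsilon^2)/p}$.

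## 1. INTRODUCTION

A network operator often needs the number of distinct flows that cross one link and avoid another, although each link can keep only a small summary of its traffic. In general, we are given streams $\mathcal T_1,\dots,\mathcal T_J$ and an expression $\mathcal S$ formed from them by unions, intersections and differences. The task is to estimate $|\mathcal S|$ from one sketch per stream.

Chen, Cao and Bu [4] solve this problem with a continuous version of the Flajolet-Martin (FM) sketch [9]. Their *proportional-union* estimator multiplies an estimate of the union cardinality $N$ by an estimate of the proportion $p=|\mathcal S|/N$. Their main result [4, Theorem 3], on which their memory and efficiency claims rest, is

$$
\mathrm E\left(\frac{\widehat{|\mathcal S|}^{(PU)}}{|\mathcal S|}-1\right)^2\approx\frac1{mp}
\tag{1}
$$

for large $m$ and negligible $\epsilon=e^{-N/m}$. Their argument approximates the bucket values by censored exponentials, estimates correlations, and applies central limit theorems.

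Short derivations of similar formulas are known for other sketches, namely those with $m$ independent cells [11, 12] and those that keep the $m$ smallest hash values [1]. The sketch of [4] sends each element to just one bucket. Its buckets are therefore dependent and may be empty, and these derivations do not apply as they stand. We show that this sketch has exact moment identities of its own, and that they follow from a one-line integral.

### 1.1 Our Contributions

We assume fully random hashing and exact real-valued sketches throughout.

1. We prove Equation 1 for every nonempty expression over any number of streams, with an explicit error bound for $7\le m\le N$ (Theorem 1). The two sides have ratio tending to 1 when $m\to\infty$ and $(\epsilon+m\epsilon^2)/p\to0$. For fixed $p$, the last condition reads $\epsilon=o(m^{-1/2})$.
2. We show that "negligible" has to be understood on this scale. For fixed $0<p<1$, Equation 1 is false if $\epsilon\sqrt m\to\infty$ (Proposition 1).
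3. For non-negligible $\epsilon$, [4] suggests a corrected estimator. We prove Equation 1 for it when $m\to\infty$ and $N\sqrt p/m\to\infty$ (Theorem 2).

The first item is the proof of the main theorem, and it does not depend on the other two. We do not treat asymptotic normality, the comparison with maximum likelihood, or the rounding of sketch values, which are also discussed in [4].

### 1.2 Paper Outline

Section 2 defines the sketch and the estimator. Section 3 contains the whole proof of Equation 1. Section 4 states the two supplementary results, whose proofs are in the appendix. Section 5 compares the argument with earlier ones, and Section 6 concludes.

### 1.3 Notations

We write $I(\cdot)$ for an indicator and $\|X\|\doteq(\mathrm E X^2)^{1/2}$. Constants in $O(\cdot)$ are absolute. Put $s\doteq|\mathcal S|=pN\ge1$ and

$$
v^2\doteq\frac{s^2}{(m-1)p}=\frac{pN^2}{m-1}.
$$

For an estimator $Z$ of $s$, put $\rho(Z)\doteq\|Z-s\|/v$. This is the relative standard error of $Z$ divided by $((m-1)p)^{-1/2}$. For large $m$, Equation 1 says that $\rho\approx1$.

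## 2. PRELIMINARIES

### 2.1 Continuous Flajolet-Martin Sketches

Each distinct element $t$ has a bucket $h(t)$, uniform on $\{1,\dots,m\}$, and a value $g(t)$, uniform on $(0,1)$. All these variables are independent, so the values are almost surely distinct. The sketch of a set records the least value in each bucket, or 1 if the bucket is empty. If $Y_j$ is the sketch of $\mathcal T_j$, then $Y_\cup=\min_jY_j$ is the sketch of $V\doteq\bigcup_j\mathcal T_j$.

The element of $V$ with the least value in a bucket is said to *hold* that bucket. Call $x_t\doteq g(t)/m$ the *position* of $t$, and put $y_k\doteq Y_\cup[k]/m$. We use the following statistics:

- $A\doteq\sum_k y_k$, the average entry of $Y_\cup$;
- $K$, the number of nonempty buckets, and $D\doteq m-K$;
- $C$, the number of buckets held by elements of $\mathcal S$;
- $w\in[0,1]$, the fraction of the sum $A$ that comes from those $C$ buckets.

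These definitions make sense for any finite sets $\mathcal S\subseteq V$. Each empty bucket adds $1/m$ to $A$, so $D\le mA$.

### 2.2 The Proportional-Union Estimator

Let $\phi$ be the Boolean function that decides membership in $\mathcal S$ from membership in $\mathcal T_1,\dots,\mathcal T_J$. The estimator of [4] is $\widehat{|\mathcal S|}^{(PU)}=\widehat N\widehat p$, where

$$
\widehat N=\frac KA,\qquad
\widehat p=\frac1m\sum_{k=1}^m\phi\big(I(Y_1[k]=Y_\cup[k]),\dots,I(Y_J[k]=Y_\cup[k])\big).
$$

In [4], $\widehat p$ is obtained by rewriting $\mathcal S$ in terms of intersections of unions. Each rewriting step is an identity between Boolean functions, so the outcome is the one displayed.

In a nonempty bucket, $Y_j[k]=Y_\cup[k]$ exactly when the holder belongs to $\mathcal T_j$. This is the min-hash observation of Broder [2]. In an empty bucket, all $J$ equalities hold. With $c\doteq\phi(1,\dots,1)\in\{0,1\}$, we get $\widehat p=(C+cD)/m$, and hence

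$$
\widehat{|\mathcal S|}^{(PU)}=\frac CA+\frac Dm\cdot\frac{cK-C}{A}.
\tag{2}
$$

The main term $C/A$ is itself an estimator. It is $\widehat N$ times the proportion $C/K$ among nonempty buckets, as used in one permutation hashing [13].

## 3. ERROR OF THE PROPORTIONAL UNION METHOD

### 3.1 Deleting One Element

A prime marks a statistic computed after one fixed element of $\mathcal S$ is deleted from both $\mathcal S$ and $V$.

**LEMMA 1.** *Let $m\ge3$, and let $\mathcal S\subseteq V$ have $s\ge1$ elements. For $q\in\{1,2\}$ and any real function $f$ on the integers,*

$$
\mathrm E\left[f(C)\,\frac{C-qw}{A^q}\right]
=s\,\mathrm E\left[\frac{w'f(C')+(1-w')f(C'+1)}{(A')^{q-1}}\right].
$$

PROOF. For $a\le1/m$, the event $A<a$ requires an element of position below $a$ in every bucket. Its probability is at most $(|V|a)^m$. Thus $\mathrm E A^{-2}<\infty$, and all the expectations below converge absolutely.

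By definition,

$$
C-qw=\sum_{t\in\mathcal S}I(t\text{ holds its bucket})\,(1-qx_t/A).
$$

By symmetry, the left side of the lemma is $s$ times the contribution of the deleted element $t$. Fix the hash values of all other elements. The pair $(h(t),x_t)$ has density 1 on $\{1,\dots,m\}\times(0,1/m)$.

The element $t$ holds bucket $k$ exactly when it lands there at a position $x<y_k'$. In that case $A=A'-y_k'+x$ and $C=C_k$, where $C_k=C'$ if the bucket was already held by an element of $\mathcal S$, and $C_k=C'+1$ otherwise. The conditional contribution of $t$ is therefore

$$
\sum_kf(C_k)\int_0^{y_k'}\left(\frac1{A^q}-\frac{qx}{A^{q+1}}\right)dx
=\sum_kf(C_k)\left[\frac{x}{A^q}\right]_{x=0}^{x=y_k'}
=\sum_kf(C_k)\frac{y_k'}{(A')^q}.
$$

The $y_k'$ with $C_k=C'$ add up to $w'A'$, and the others add up to $(1-w')A'$. □

Taking $f=1$ gives

$$
\mathrm E\,\frac{C-w}{A}=s,
\qquad
\mathrm E\,\frac{C-2w}{A^2}=s\,\mathrm E\frac1{A'}.
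\tag{3}
$$

The first identity is also trivially true for empty $\mathcal S$. Now take $q=2$ and $f(C)=C$, and apply that identity to the primed statistics:

$$
\mathrm E\,\frac{C(C-2w)}{A^2}
=s\,\mathrm E\,\frac{C'-w'+1}{A'}
=s(s-1)+s\,\mathrm E\frac1{A'}.
\tag{4}
$$

Equation 3 also controls the negative moments of $A$.

**LEMMA 2.** *For $m\ge3$ and $|V|=n$,*

$$
\frac n{m-1}\le\mathrm E\frac1A\le\frac{n+m}{m-1},
\qquad
\mathrm E\frac1{A^2}\le\frac{(n+m)^2}{(m-1)(m-2)}.
$$

PROOF. The case $n=0$ is trivial. Otherwise take $\mathcal S=V$, so that $C=K\ge m-mA$. Since $w\le1$, with equality when $K=m$, we have

$$
m-1-mA\le K-w\le m-1,\qquad m-2-mA\le K-2w .
$$

Divide the first chain by $A$ and use Equation 3 to get the bounds on $\mathrm E(1/A)$. Dividing the last inequality by $A^2$ then gives

$$
(m-2)\,\mathrm E\frac1{A^2}\le n\,\mathrm E\frac1{A'}+m\,\mathrm E\frac1A\le\frac{(n+m)^2}{m-1}.\qquad\square
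$$

### 3.2 The Main Theorem

**THEOREM 1.** *Let $\mathcal S$ be a nonempty set expression, let $7\le m\le N$, and put $\epsilon=e^{-N/m}$. Then*

$$
1-\frac mN-\frac2{\sqrt{m-2}}\ \le\ \rho(C/A)\ \le\ 1+\frac4{\sqrt{m-2}},
\tag{5}
$$

*and*

$$
\left|\rho\Big(\widehat{|\mathcal S|}^{(PU)}\Big)-1\right|\le\frac mN+\frac4{\sqrt{m-2}}+4\sqrt{\frac{\epsilon+m\epsilon^2}{p}}.
\tag{6}
$$

*In particular, the ratio of the two sides of Equation 1 tends to 1 as $m\to\infty$ and $(\epsilon+m\epsilon^2)/p\to0$.*

PROOF. Write $C/A=U+\beta$, where $U=(C-w)/A$ and $\beta=w/A$. Equation 3 says that $\mathrm EU=s$. The left side of Equation 4 is $\mathrm E(U^2-\beta^2)$. Hence

$$
\|U-s\|^2=\sigma^2+\|\beta\|^2,\qquad\text{where }\sigma^2\doteq s\Big(\mathrm E\frac1{A'}-1\Big).
\tag{7}
$$

Lemma 2 with $n=N-1$ gives $(1-m/N)v^2\le\sigma^2\le v^2$, so $(1-m/N)v\le\sigma\le v$.

By symmetry, each of the $N$ elements holds the same expected share of $A$, also after weighting by $A^{-2}$. These shares sum to at most 1. So Lemma 2 and $m\le N$ give

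$$
\|\beta\|^2\le\mathrm E\frac w{A^2}\le p\,\mathrm E\frac1{A^2}\le\frac{4v^2}{m-2}.
$$

By Equation 7 and the triangle inequality, $\sigma-\|\beta\|\le\|C/A-s\|\le\sigma+2\|\beta\|$. This proves Equation 5.

The last term of Equation 2 is at most $D/A$ in absolute value. For $j\in\{1,2\}$, the probability that $j$ specified buckets are empty is $(1-j/m)^N\le\epsilon^j$. Given this event, the other buckets form a sketch of $V$ with $m-j$ buckets, and its average entry is at most $A$. Expand $D^2$ as a sum over ordered pairs of buckets, and apply Lemma 2 to these smaller sketches:

$$
\|D/A\|^2\le(m\epsilon+m^2\epsilon^2)\,\frac{4N^2}{(m-3)(m-4)}\le16\,\frac{\epsilon+m\epsilon^2}{p}\,v^2 .
$$

The second step uses $m(m-1)\le4(m-3)(m-4)$ for $m\ge7$. The triangle inequality now gives Equation 6. The final assertion follows because $\epsilon\to0$ forces $m/N\to0$. □

For example, the simulations of [4] use $N=3\cdot10^7$, $m=10^5$ and $p\ge1/300$. For these parameters, the right side of Equation 6 is below $0.016$.

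### 3.3 Memory Requirement

In the limit of Theorem 1, a relative standard error $\delta$ corresponds to $m=(1+o(1))\,\delta^{-2}p^{-1}$ buckets per stream. This is the bucket count in the memory bound of [4]. The further factor $\log\log N$ there is the cost of storing a rounded bucket value, which we do not analyze.

## 4. EFFECT OF EMPTY BUCKETS

The last term of Equation 6 reflects a real bias, caused by counting empty buckets in $\widehat p$.

**PROPOSITION 1.** *Fix $0<p<1$. If $m\le N$ and $\epsilon\sqrt m\to\infty$, then $\rho\big(\widehat{|\mathcal S|}^{(PU)}\big)\to\infty$.*

The estimator $C/A$ avoids this bias. By Equation 5, it satisfies Equation 1 as soon as $m\to\infty$ and $N/m\to\infty$, uniformly over all nonempty $\mathcal S$.

The remedy proposed in [4] is to solve $\widehat p\approx c\epsilon+(1-\epsilon)p$ for $p$, with $\epsilon$ estimated by $\widehat\epsilon=e^{-\widehat N/m}$. This gives

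$$
\widehat{|\mathcal S|}^{(INV)}\doteq\widehat N\,\frac{\widehat p-c\widehat\epsilon}{1-\widehat\epsilon}.
$$

**THEOREM 2.** *For nonempty $\mathcal S$ and $7\le m\le N$,*

$$
\rho\Big(\widehat{|\mathcal S|}^{(INV)}\Big)=1+O\left(\frac1{\sqrt m}+\frac m{N\sqrt p}\right).
$$

For fixed $p$, this estimator therefore satisfies Equation 1 whenever $m\to\infty$ and $\epsilon\to0$, however slowly.

## 5. COMPARISONS WITH EXISTING PROOFS

### 5.1 Proofs based on Independent Cells

The argument in [4] goes through the distribution of the sketch. It applies the central limit theorem to dependent buckets and reads the error off the limiting Gaussian. To make it rigorous, one must justify that limit theorem and show that the second moments converge, even though $A$ appears in a denominator. Table 1 shows what replaces each step.

| Step in [4] | In this paper |
|---|---|
| Exponential approximation of the bucket values | Not needed |
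| Correlations between buckets | Not needed |
| Match probabilities and rewriting of the expression | Equation 2 |
| Limit laws for $\widehat N$ and $\widehat p$, their correlation, and Slutsky's theorem | Lemma 1 |
| Passage from the limit law to the mean square error (left implicit) | Not needed; Lemma 2 bounds the moments |

*Table 1: Steps in the two proofs of Equation 1.*

The shortest derivation of such a formula that we know is for the sketches of Lemiesz [11, 12]. Their cells are exactly independent exponentials, so one multiplies binomial and inverse gamma moments. Cohen, Katzir and Yehezkel [6] also work with $m$ separate hash functions. Beyer et al. [1] use beta and hypergeometric laws for the $m$ smallest hash values.

Transferring a calculation of this kind to the bucketed sketch takes additional work. For a single stream with $m$ fixed and $N\to\infty$, Chassaing and Gerin [3] do so by comparing densities, and Lumbroso [14] gives a further single-stream analysis. Gerin [10] obtains non-asymptotic tail bounds for one stream by a Chernoff argument. Our proof has no transfer step.

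### 5.2 Leave-One-Out Proofs

The idea of fixing every hash value but one comes from priority sampling [8], Cohen and Kaplan [5], and the theta-sketch framework [7]. In those settings, the denominator of the estimator stays constant while the chosen element moves within the sample. Here $A$ moves with the element. Lemma 1 handles this by adding the term $-qx/A^{q+1}$, which makes the integrand an exact derivative. This use of integration by parts is in the spirit of Stein [15].

As a by-product, $U=(C-w)/A$ is exactly unbiased for $m\ge3$ and every $N$, with variance given by Equation 7. It can be computed from the sketches. When $\mathcal S=V$ and no bucket is empty, it reduces to the estimator $(m-1)/A$ of [3, 14]. We are not aware of an earlier statement of the general identities.

## 6. CONCLUSION

Under fully random hashing, the error formula of Chen, Cao and Bu follows from integrating $\frac{d}{dx}(x/A^q)$ over the position of one element. The same identity supplies the mean, the variance and the negative moments that the proof needs. The resulting bound is explicit for $7\le m\le N$, and it does not depend on the number of streams or on the form of the expression.

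## 7. APPENDIX

Both proofs use two facts. First, $\widehat N$ is the estimator $C/A$ for $\mathcal S=V$, so Equation 5 gives $\|\widehat N-N\|=O(N/\sqrt m)$. Second, since $1-1/m\ge e^{-1/m}(1-1/m^2)$,

$$
\mathrm ED=m(1-1/m)^N\ge m\epsilon\,(1-N/m^2).
\tag{8}
$$

### 7.1 Proof of Proposition 1

Equation 2 can be rearranged as

$$
\widehat{|\mathcal S|}^{(PU)}-s=(c-p)N\frac Dm+\Big(1-\frac Dm\Big)\Big(\frac CA-s\Big)+c\,\frac Dm(\widehat N-N).
$$

The last two terms have norm $O(N/\sqrt m)$, and $v=O(N/\sqrt m)$. The hypothesis implies that eventually $m\ge7$ and $N\le m\ln m$. By Equation 8, the first term then has norm at least $(1-o(1))|c-p|N\epsilon$. Since $c\ne p$ and $\epsilon\sqrt m\to\infty$, the claim follows.

### 7.2 Proof of Theorem 2

Let $\mu=N/m\ge1$ and $\widehat\mu=\widehat N/m=K/(mA)$. Since $\widehat p-c=(C-cK)/m$,

$$
\Delta\doteq\widehat{|\mathcal S|}^{(INV)}-\frac CA
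=\frac{\widehat\mu}{1-e^{-\widehat\mu}}\cdot\frac{C-cK}{K}\cdot(m\widehat\epsilon-D).
$$

The inequality $(1+x)e^{-x}\le1$ gives $x/(1-e^{-x})\le1+x$ for $x>0$. Hence

$$
|\Delta|\le(1+\widehat\mu)\,|D-m\widehat\epsilon|.
$$

We have $(1+\widehat\mu)m\widehat\epsilon\le m$, and $D\le mA$ gives $(1+\widehat\mu)D\le D+K=m$. So $|\Delta|\le m$ always.

Let $G$ be the event $|\widehat\mu-\mu|\le\mu/2$. Since $\|\widehat\mu-\mu\|=O(\mu/\sqrt m)$, Chebyshev's inequality shows that $G$ fails with probability $O(1/m)$. Its complement therefore contributes $O(\sqrt m)$ to $\|\Delta\|$. On $G$, the mean value theorem gives

$$
|\Delta|\le3\mu\big(|D-m\epsilon|+m\sqrt\epsilon\,|\widehat\mu-\mu|\big).
$$

The expansion over pairs of buckets gives $\mathrm ED^2\le m\epsilon+m^2\epsilon^2$. With Equation 8, this yields

$$
\|D-m\epsilon\|^2\le m\epsilon+2N\epsilon^2\le2m\epsilon.
$$

So $G$ contributes $O(\mu^2e^{-\mu/2}\sqrt m)=O(\sqrt m)$ as well. Finally, $v\ge N\sqrt{p/m}$, so $\|\Delta\|/v=O\big(m/(N\sqrt p)\big)$. Equation 5 completes the proof.
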